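# The exponent of a parametric integer program with $r$-sparse vertices is $\Theta(\log r)$

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the linear pieces of $t\mapsto\max\{(c+t\bar c)'x \mid Ax=b,\ x\in\mathbf N^n\}$, where $A$ is nonnegative and both $n$ and $\prod_i(b_i+1)$ are at most $\mu$. Suppose that each vertex of the integer hull has at most $r$ nonzero entries. For $r\ge 8$ and $\log_2\mu\ge r^{2r}$, we prove that the largest possible number of pieces is $\mu^{\Theta(\log r)}$. The lower bound holds for a single knapsack equation. In the same range, $\mu^{\Theta(\log r)}$ is also the largest number of vertices of the Newton polygon of a sum of $\mu$ products of $r$ factors, provided that the factors take their exponents from $r$ sets of size at most $\mu$ whose sums are all distinct. As a consequence, $(\max,+)$ networks of polynomial size need depth of order $\log r$ for these knapsacks, even with subtraction. Without the sparsity assumption, the exponent lies between the orders $\log\log\log\mu$ and $\log\log\mu$.

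**Key words:** Parametric integer programming, $\mathbf Z$-transform, duality, Newton polygons

## 1 Introduction

Lasserre [14, 15] studied the integer program $\mathbf{P_d}$ through its counting version $\mathbf{I_d}$:

$$
\begin{array}{ccc}
\textbf{Optimization} & & \textbf{Summation}\\[2pt]
\mathbf{P_d}:\ f_d(b,c):=\displaystyle\max_{Ax=b,\ x\in\mathbf N^n}c'x
&\longleftrightarrow&
\mathbf{I_d}:\ \widehat f_d(b,c):=\displaystyle\sum_{Ax=b,\ x\in\mathbf N^n}e^{c'x}.
\end{array}
$$

Inversion of the $\mathbf Z$-transform, or the formula of Brion and Vergne [4], writes $\widehat f_d$ as a sum of products indexed by complex dual vectors. One then recovers $f_d(b,c)$ as the limit of $\kappa^{-1}\ln\widehat f_d(b,\kappa c)$ when $\kappa\to\infty$. Each product has a simple asymptotic behavior, but the leading terms of different products may cancel. We ask how complicated a function these cancellations can leave. Our measure is the number of linear pieces of $f_d(b,\cdot)$ along a line of cost vectors.

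This question has been approached from two sides. In parametric optimization, Gusfield [9] showed that a best path with $r$ arcs in a graph with $\mu$ nodes changes at most $\mu^{O(\log r)}$ times. Carstensen [5], Mulmuley and Shah [16], and Gajjar and Radhakrishnan [7] showed that a logarithmic exponent is necessary for graphs. Their examples let the cost of a step depend on the node where it is taken. In an integer program a column has the same cost wherever it is used, so these examples do not carry over.

In algebraic complexity, Koiran [12] conjectured that a sum of products of sparse polynomials has polynomially many real roots. Koiran, Portier, Tavenas and Thomassé [13] made the same conjecture for the edges of the Newton polygon; see also Hrubeš [10] and Hrubeš and Yehudayoff [11]. Both *$\tau$-conjectures* have recently been disproved [19]. We claim no novelty for their failure, nor the best lower bound for unrestricted sums of products.

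Our aim is to find the order of the exponent. We give a lower bound that matches Gusfield's upper bound for a single knapsack equation. We also show that the upper bound survives arbitrary cancellation between products, as long as different choices of monomials give different exponents.

### 1.1 Preliminaries

Throughout, $\log$ is the logarithm to base 2. We assume that $A\in\mathbf N^{m\times n}$ has no zero column and that the finite set $\Omega_d:=\{x\in\mathbf N^n\mid Ax=b\}$ is nonempty. For $c,\bar c\in\mathbf R^n$, the function

$$\varphi(t):=f_d(b,c+t\bar c),\qquad t\in\mathbf R, \tag{1.1}$$

is convex and piecewise affine. Its *pieces* are the maximal intervals on which it is affine.

The program has *size at most $\mu$*, where $\mu\ge2$ is an integer, if

$$n\le\mu\qquad\text{and}\qquad\prod_{i=1}^m(b_i+1)\le\mu .$$

It is *$r$-sparse* if each vertex of the convex hull of $\Omega_d$ has at most $r$ nonzero entries. Let $\Pi(\mu,r)$ be the largest number of pieces of (1.1) over all $r$-sparse programs of size at most $\mu$. Let $\Pi(\mu)$ be the same maximum without the sparsity condition.

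### 1.2 Summary of content

(a) In Section 2 we show that $\Pi(\mu,r)=\mu^{\Theta(\log r)}$ for $r\ge8$ and $\log\mu\ge r^{2r}$. We deduce bounds for $\Pi(\mu)$ and for the vertex terms of the Brion–Vergne formula.

(b) Section 3 describes the programs that give the lower bound, together with dual vectors that certify their optimal solutions. The main point is that one set of constraints can be used $\log r$ times over.

(c) In Section 4 we obtain the same exponent, in the same range, for Newton polygons of *direct* sums of products. We then compare the depth needed for $\mathbf{I_d}$ with the depth needed for $\mathbf{P_d}$.

The proofs are collected in Section 6.

## 2 The number of pieces

### 2.1 The upper bound

The first assertion below is Gusfield's recursion [9]. The second is the sparsity argument of Gomory [8] and of Eisenbrand and Shmonin [6].

**Proposition 1.** *For every $r\ge1$ we have $\Pi(\mu,r)\le\mu(2\mu)^{\lceil\log r\rceil}$. Moreover, every program of size at most $\mu$ is $\lfloor\log\mu\rfloor$-sparse.*

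The proof is in Section 6.1.

### 2.2 A matching lower bound

**Theorem 1.** *Let $r\ge8$ and $\mu$ be integers with $\log\mu\ge r^{2r}$. There is a knapsack equation $a'x=b$ of size at most $\mu$ with the following properties.*

(i) *Every solution $x\in\mathbf N^n$ is a 0–1 vector with at most $r$ ones.*

(ii) *For some $c,\bar c\in\mathbf Z^n$, with entries of $O(\log^2\mu)$ bits, the function $\varphi$ has at least $\mu^{\lfloor\log r\rfloor/5}$ pieces on $[-1,1]$.*

*Consequently, for such $r$ and $\mu$,*

$$\mu^{\lfloor\log r\rfloor/5}\ \le\ \Pi(\mu,r)\ \le\ \mu\,(2\mu)^{\lceil\log r\rceil}. \tag{2.1}$$

The proof is in Section 6.4.

**Corollary 1.** *As $\mu\to\infty$,*

$$\mu^{(1/5-o(1))\log\log\log\mu}\ \le\ \Pi(\mu)\ \le\ \mu^{(1+o(1))\log\log\mu}. \tag{2.2}$$

*Proof.* The upper bound follows from Proposition 1. For the lower bound, put $\Lambda:=\log\log\mu$ and apply Theorem 1 with $r:=\lfloor\Lambda/(2\log\Lambda)\rfloor$. This is allowed for large $\mu$, because $2r\log r\le\Lambda$. $\square$

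### 2.3 The vertex terms of the Brion–Vergne formula

Let $\sigma$ be a basis of the linear relaxation at which all nonbasic reduced costs are negative. Its term $U_\sigma(b,c)$ in [15, (2.23)] is a sum of $\mu(\sigma)$ products, where $\mu(\sigma)$ is the order of the group attached to $\sigma$. Expand the factors as geometric series and sum over the characters. One finds that $\lim_{\kappa\to\infty}\kappa^{-1}\ln U_\sigma(b,\kappa c)$ is, up to sign, the value of Gomory's group problem [8, 14]. The parametric form of that problem is

$$\min\Big\{(c+t\bar c)'x\ \Big|\ \sum_{j=1}^n x_jg_j=g_0,\ x\in\mathbf N^n\Big\}, \tag{2.3}$$

where $g_0,\dots,g_n$ lie in a finite abelian group.

**Corollary 2.** *Consider feasible problems (2.3) with a group of order $\mu$ and $n\le\mu$, on an interval of $t$ where all costs are positive. The largest number of pieces of their optimal value satisfies both bounds in (2.2). The lower bound holds for cyclic groups.*

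The proof is in Section 6.5.

## 3 The construction

The parameter $t$ will encode a long list of integers. To make an optimal solution read the next integer, we let it maximize $2y\xi-y^2$ over integers $y$. Here $\xi$ is a multiple of $t$ from which the earlier integers have been subtracted. No single column can record all the earlier integers, so this subtraction must be done by dual variables.

Polynomial interpolation spreads the subtraction over many constraints, in such a way that each dual variable depends on only a small part of the list. A column that records this part can offset the dual variable in its own cost. For that column, the constraint is then available again. The interpolation identity is the one behind Toom's multiplication algorithm [18] and the multiplication of shared secrets [2].

Fix an integer $L\ge3$ and put

$$r:=2^L,\qquad U:=\{1,\dots,r\}^{r/2},\qquad N:=|U|=r^{r/2}.$$

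Fix also an even integer $q\ge N$ and a bijection $v\mapsto\omega_v$ from $U$ onto $\{0,\dots,N-1\}$.

### 3.1 The values of the parameter

Let $\mathcal W$ be the set of polynomials of degree less than $N/2$ with coefficients in $\{0,\dots,q-1\}$. Put

$$Q:=q^{N/2},\qquad\theta:=2Q,\qquad H:=qN^{N/2}.$$

The map $y\mapsto y(q)$ is a bijection from $\mathcal W$ onto $\{0,\dots,Q-1\}$, and $0\le y(\omega_v)\le H$ for all $v\in U$. A product of two members of $\mathcal W$ has degree less than $N$. Lagrange interpolation therefore gives

$$y(q)\tilde y(q)=\sum_{v\in U}\lambda_v\,y(\omega_v)\tilde y(\omega_v),\qquad y,\tilde y\in\mathcal W, \tag{3.1}$$

where $\lambda_v=\pm\binom{q}{\omega_v}\binom{q-\omega_v-1}{N-1-\omega_v}$ is an integer with $|\lambda_v|\le q^N$.

Number the pairs $(\ell,u)\in\{1,\dots,L\}\times U$ as $(\ell(s),u(s))$, $s=1,\dots,LN$, so that the *level* $\ell(s)$ is nondecreasing. A *message* is a list $w=(w_1,\dots,w_{LN})\in\mathcal W^{LN}$. Its parameter value is

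$$t(w):=\sum_{s=1}^{LN}\theta^{-s}w_s(q)\ \in\ [0,1/2).$$

For every $s$,

$$\theta^st(w)=\sum_{k<s}\theta^{s-k}w_k(q)+w_s(q)+\rho_s,\qquad 0\le\rho_s\le\frac{Q-1}{2Q-1}. \tag{3.2}$$

### 3.2 The rows

The rows are indexed by $G:=\{1,2\}\times\{1,\dots,r\}^r$, so $|G|=2N^2$. We call the second component of a row its *string*.

Put $p_\ell:=2^{L-\ell}$. Given $u,v\in U$, write $u=u^-u^+$ and $v=v^-v^+$, where $u^-$ and $v^-$ consist of the first $p_\ell$ letters. Define the concatenation

$$[u,v]_\ell:=u^-v^-u^+v^+ .$$

For each $\ell$, this is a bijection from $U\times U$ onto $\{1,\dots,r\}^r$. With $s$ and $v\in U$ we associate two rows,

$$\alpha(s,v):=\big(1,[v,u(s)]_{\ell(s)}\big),\qquad\beta(s,v):=\big(2,[u(s),v]_{\ell(s)}\big). \tag{3.3}$$

Every row occurs in (3.3) exactly once at each level.

### 3.3 The columns

The columns come from *items*, which are divided into $r$ classes. For class $i$, let $U^i_\ell$ be the set of $u\in U$ that have the letter $i$ among their first $p_\ell$ letters. Then

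$$U^i_1\supseteq\dots\supseteq U^i_L,\qquad\sum_{\ell=1}^L|U^i_\ell|\le\sum_{\ell=1}^L\frac{p_\ell N}{r}\le N. \tag{3.4}$$

Define

$$
\begin{aligned}
S^i&:=\{s\mid u(s)\in U^i_{\ell(s)}\},\\
T^i&:=\{(s,v)\mid v\in U^i_{\ell(s)}\},\\
G^i&:=\{g\in G\mid\text{the string of $g$ begins with $i$}\}.
\end{aligned}
$$

The sets $G^i$ partition $G$. Each $s$ lies in some $S^i$: take for $i$ the first letter of $u(s)$.

Put $E:=rLH$ and $J:=2LN$. An item $o$ of class $i$ is any choice of the data in the following table. The data are arranged in $J+1$ *stages*, and $\mathbf e_g$ denotes the unit vector of row $g$.

| Stage $j$ | Data | Vector $a_j(o)\in\mathbf N^G$ |
|---|---|---|
| $2s-1$, if $s\in S^i$ | $y_s\in\mathcal W$ | $\sum_{v\in U}y_s(\omega_v)\,\mathbf e_{\alpha(s,v)}$ |
| $2s$ | $z_{s,v}\in\{0,\dots,H\}$ for $(s,v)\in T^i$ | $\sum_{v:(s,v)\in T^i}z_{s,v}\,\mathbf e_{\beta(s,v)}$ |
| $J+1$ | slacks $\delta_g\in\{0,\dots,E\}$ for $g\in G^i$ | $\sum_{g\in G^i}\delta_g\,\mathbf e_g$ |

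If $s\notin S^i$, stage $2s-1$ has no data and its vector is zero. The column of $o$ is $a(o):=\sum_ja_j(o)$. We write $a_{<j}(o)$ and $a_{>j}(o)$ for the sums over the earlier and the later stages.

A *selection* consists of one item $o^i$ from each class $i$. It is *feasible* if

$$\sum_{i=1}^r a(o^i)=(E,\dots,E). \tag{3.5}$$

We say that class $i$ *uses* row $g$ at stage $j$ if $\mathbf e_g$ appears in its formula for $a_j$. The next lemma is the reason for the choice (3.3).

**Lemma 1.** (a) *If class $i$ uses $\alpha(s,v)$ after stage $2s-1$, then $(k,v)\in T^i$ for every $k<s$.*

(b) *If class $i$ uses $\beta(s,v)$ after stage $2s$, then $s\in S^i$.*

The proof is in Section 6.2.

### 3.4 The dual vectors and the costs

For a message $w$ and $j\le J$, define $\pi_j(w)\in\mathbf Z^G$ by

$$\pi_{2s-1}(w):=\sum_{v\in U}2\lambda_v\Big(\sum_{k<s}\theta^{s-k}w_k(\omega_v)\Big)\mathbf e_{\alpha(s,v)},\qquad
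\pi_{2s}(w):=-\sum_{v\in U}2w_s(\omega_v)\,\mathbf e_{\beta(s,v)}. \tag{3.6}$$

Each item $o$ of class $i$ has its own estimate $\widehat\pi_j(o)$ of this vector. To form it, keep in (3.6) only the rows that class $i$ uses after stage $j$. Then replace $w_k(\omega_v)$ by $z_{k,v}$ in the first formula, and $w_s$ by $y_s$ in the second. By Lemma 1, the data required for these replacements exist. They all belong to stages before $j$.

Next put

$$\psi_{2s-1}(o,t):=2\theta^s\,t\,y_s(q)-y_s(q)^2,\qquad\psi_{2s}(o,t):=-\sum_{v:(s,v)\in T^i}z_{s,v}^2,$$

with $\psi_{2s-1}:=0$ when $s\notin S^i$. For a positive integer $\Gamma$, the objective coefficient of $o$ is

$$c_o+t\bar c_o:=\sum_{j=1}^J\Gamma^{J-j}\Big(\psi_j(o,t)+\big\langle\widehat\pi_j(o),a_{>j}(o)\big\rangle\Big). \tag{3.7}$$

The numbers $c_o$ and $\bar c_o$ are integers, and they do not depend on any message.

**Proposition 2.** *Let $\Gamma$ be sufficiently large. For every message $w$, exactly one feasible selection maximizes $\sum_i\big(c_{o^i}+t(w)\bar c_{o^i}\big)$. Different messages give different selections.*

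The proof is in Section 6.3.

## 4 Comparing $\mathbf{I_d}$ and $\mathbf{P_d}$

### 4.1 Newton polygons

Let $\mathbf K$ be a field. A *$(\mu,r)$-sum* is a polynomial written as

$$F(X,Y)=\sum_{k=1}^{\mu}\prod_{i=1}^rf_{ik}(X,Y), \tag{4.1}$$

where the exponents of $f_{ik}\in\mathbf K[X,Y]$ lie in a nonempty set $\mathcal E_i\subset\mathbf N^2$ with $|\mathcal E_i|\le\mu$. The sum is *direct* if addition is injective on $\mathcal E_1\times\dots\times\mathcal E_r$. Cancellation between the $\mu$ products is not restricted. The Newton polygon of $F$ is the convex hull of the exponents that have a nonzero coefficient in $F$.

**Theorem 2.** (a) *Over any field, the Newton polygon of a direct $(\mu,r)$-sum has at most $2\mu^{4\lceil\log r\rceil+2}$ vertices.*

*Suppose further that $r\ge8$ and $\log\mu\ge r^{2r}$.*

(b) *Over any infinite field, there is a direct $(\mu,r)$-sum whose Newton polygon has at least $\mu^{\lfloor\log r\rfloor/5}$ vertices.*

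(c) *Over $\mathbf Q$, there are a direct $(\mu,r)$-sum $F$ and an integer $Y_0$ such that $F(X,Y_0)$ is nonzero and has at least $\mu^{\lfloor\log r\rfloor/5}-1$ distinct positive roots.*

The proof is in Section 6.6. Part (a) combines Gusfield's recursion with greedy bases of coefficient vectors. Such bases were used for basis isolation in [1] and for dynamic programming in [3].

*Remark 1.* In the notation of [13], consider $k$ products of $m$ factors with $t$ monomials each. Theorem 1 of [13] derives a lower bound for the permanent from any bound $2^{(m+\log kt)^\gamma}$, with $\gamma<2$, on the number of edges. Part (a), with $\mu=kt$, gives such a bound for direct sums. Because of this restriction, it has no consequence for the permanent.

### 4.2 The depth of optimization

A *$(\max,+)$ network* of depth $D$ has $D$ layers of gates. Each gate returns the maximum of finitely many affine functions of the input $c$ and of the gates in earlier layers. The coefficients are arbitrary real numbers, so subtraction is allowed and ReLU networks are included. One gate is the output. The *size* of the network is the total number of these affine functions.

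**Theorem 3.** (a) *For every $r$-sparse program of size at most $\mu$, the function $c\mapsto f_d(b,c)$ is computed by a network of depth $D=1+\lceil\log r\rceil$ and size at most $D\mu^2$.*

(b) *Let $r\ge8$ and $\log\mu\ge r^{2r}$, and consider the knapsack constructed for Theorem 1. Then $\widehat f_d(b,c)$ is a sum of $\mu$ products of at most $r$ linear forms in $e^{c_1},\dots,e^{c_n}$. On the other hand, for $C>0$, every network of size at most $\mu^C$ that computes $c\mapsto f_d(b,c)$ has depth at least $\lfloor\log r\rfloor/(5C)$.*

The proof is in Section 6.7.

### 4.3 Summary

For the knapsacks of Theorem 1 and a fixed $C\ge3$, the two problems compare as follows.

| | Summation $\mathbf{I_d}$ | Optimization $\mathbf{P_d}$ |
|---|---|---|
| Algebra | $(+,\times)$, with subtraction | $(\max,+)$, with subtraction |
| Method | inversion of the $\mathbf Z$-transform | repeated halving |
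| Least depth at size $\mu^C$ | at most three | $\Theta(\log r)$ |

## 5 Conclusion

For $r\ge8$ and $\log\mu\ge r^{2r}$, an $r$-sparse integer program can have $\mu^{\Theta(\log r)}$ pieces along a line, and no more. Thus the freedom to reorder the columns, which gives $\mathbf{I_d}$ a formula of constant depth, does not lower the order of the exponent for $\mathbf{P_d}$.

We have not determined the exponent when $r$ is unrestricted, and (2.2) leaves a gap. Our construction has $2r^r$ rows before aggregation. A version with $r^{O(1)}$ rows and entries of $r^{O(1)}$ bits would close this gap.

## 6 Proofs

### 6.1 Proof of Proposition 1

For each integer vector $y$ with $0\le y\le b$, define

$$
\begin{aligned}
\varphi_0(y)&:=\max\{k(c_j+t\bar c_j)\mid k\in\mathbf N,\ 1\le j\le n,\ kA_j=y\},\\
\varphi_{h+1}(y)&:=\max_{0\le z\le y}\big(\varphi_h(z)+\varphi_h(y-z)\big).
\end{aligned} \tag{6.1}
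$$

Here $A_j$ is the $j$-th column of $A$, the vector $z$ is integral, and an empty maximum is $-\infty$. Then $\varphi_h(y)$ is the best value of a solution of $Ax=y$ with at most $2^h$ nonzero entries. For an $r$-sparse program, it follows that $\varphi=\varphi_{\lceil\log r\rceil}(b)$.

As a function of $t$, each finite $\varphi_0(y)$ has at most $n\le\mu$ pieces. A sum or a maximum of convex piecewise affine functions has no more pieces than its arguments have in total. Each step of (6.1) therefore multiplies the bound by at most $2\mu$. This proves the first assertion.

Now let $x\in\Omega_d$ have more than $\log\mu$ nonzero entries. For each subset $I$ of its support, the vector $\sum_{j\in I}A_j$ lies between $0$ and $b$. Hence two different subsets $I_1,I_2$ give the same vector. Both points $x\pm(\mathbf 1_{I_1}-\mathbf 1_{I_2})$ then lie in $\Omega_d$, so $x$ is not a vertex. $\square$

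### 6.2 Proof of Lemma 1

Let $\ell:=\ell(s)$, and let $g$ be the row in question. We first show that $i$ occurs among the first $p_\ell$ letters of the string of $g$.

The row $g$ occurs only once at level $\ell$. Its later use is therefore at stage $J+1$ or at some level $h>\ell$.

* At stage $J+1$ we have $g\in G^i$, so the first letter of the string is $i$.
* At level $h$, the definitions of $S^i$ and $T^i$ show that the string is $[\tilde u,\tilde v]_h$ with $\tilde v\in U^i_h$. This holds for both kinds of rows in (3.3). Thus $i$ occurs among the first $2p_h\le p_\ell$ letters.

In case (a), the first $p_\ell$ letters of the string are those of $v$, so $v\in U^i_\ell$. For $k<s$ we have $\ell(k)\le\ell$, and (3.4) gives $v\in U^i_{\ell(k)}$. Hence $(k,v)\in T^i$.

In case (b), the first $p_\ell$ letters are those of $u(s)$. Hence $u(s)\in U^i_\ell$, that is, $s\in S^i$. $\square$

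### 6.3 Proof of Proposition 2

Fix a message $w$. Write $t=t(w)$ and $\pi_j=\pi_j(w)$, and consider the dual vector

$$\pi:=\sum_{j=1}^J\Gamma^{J-j}\pi_j .$$

By (3.7), the reduced cost of an item $o$ is

$$R(o):=c_o+t\bar c_o-\langle\pi,a(o)\rangle=\sum_{j=1}^J\Gamma^{J-j}\Phi_j(o),$$

where

$$\Phi_j(o):=\Big(\psi_j(o,t)-\langle\pi_j,a_j(o)\rangle\Big)+\big\langle\widehat\pi_j(o)-\pi_j,\ a_{>j}(o)\big\rangle-\big\langle\pi_j,a_{<j}(o)\big\rangle. \tag{6.2}$$

Call stage $2s-1$ of $o$ *correct* if it has no data or if $y_s=w_s$. Call stage $2s$ correct if $z_{s,v}=w_s(\omega_v)$ for all of its data. An item is correct if its stages $1,\dots,J$ are correct; its slacks may be arbitrary.

*Step 1: the three terms of (6.2).* The third term depends only on the data of the stages before $j$.

The second term is zero whenever all stages before $j$ are correct. Indeed, $\widehat\pi_j(o)$ then agrees with $\pi_j$ on every row that the class uses after stage $j$, and $a_{>j}(o)$ is supported on those rows.

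The first term depends only on the data of stage $j$. For $j=2s-1$ with $s\in S^i$, identity (3.1) gives

$$\langle\pi_j,a_j(o)\rangle=2y_s(q)\sum_{k<s}\theta^{s-k}w_k(q).$$

By (3.2), the first term is therefore

$$2y_s(q)\big(w_s(q)+\rho_s\big)-y_s(q)^2=\big(w_s(q)+\rho_s\big)^2-\big(y_s(q)-w_s(q)-\rho_s\big)^2 .$$

It is largest at $y_s=w_s$, and any other choice loses at least $1-2\rho_s>1/\theta$. For $j=2s$, the first term is

$$\sum_{v:(s,v)\in T^i}\Big(w_s(\omega_v)^2-\big(z_{s,v}-w_s(\omega_v)\big)^2\Big).$$

It is largest when the stage is correct, and any other choice loses at least $1$.

*Step 2: in each class, the maximizers of $R$ are exactly the correct items.* By Step 1, all correct items of a class have the same values $\Phi_1,\dots,\Phi_J$. Let $o^*$ be a correct item. Let $o$ be an item of the same class whose first incorrect stage is $j_0$. Step 1 gives

$$\Phi_j(o)=\Phi_j(o^*)\quad(j<j_0),\qquad\Phi_{j_0}(o)\le\Phi_{j_0}(o^*)-1/\theta .$$

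There are finitely many items and messages, and the $\Phi_j$ do not involve $\Gamma$. Let $K$ be a positive integer that bounds all the $|\Phi_j|$, and take

$$\Gamma\ge2\theta K+1. \tag{6.3}$$

Then

$$\Gamma^{j_0-J}\big(R(o^*)-R(o)\big)\ \ge\ \frac1\theta-2K\sum_{j=j_0+1}^J\Gamma^{j_0-j}\ >\ \frac1\theta-\frac{2K}{\Gamma-1}\ \ge\ 0 .$$

*Step 3: duality.* Give the stages $1,\dots,J$ their correct data in every class. Each class contributes at most $H$ to a given row at each level. The total in every row is therefore an integer between $0$ and $rLH=E$. Since the sets $G^i$ partition $G$, exactly one choice of slacks satisfies (3.5).

The value of any feasible selection is

$$\sum_{i=1}^rR(o^i)+\big\langle\pi,(E,\dots,E)\big\rangle .$$

By Step 2, the selection just described is the unique optimum. It determines $w$, because every $s$ lies in some $S^i$. $\square$

### 6.4 Proof of Theorem 1

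We may replace $r$ by $2^L$, where $L:=\lfloor\log r\rfloor$. Then $N\ge4096$ and $\log\mu\ge r^{2r}=N^4$. Let $q$ be the largest even integer with $q^{2.3N^2}\le\mu$. Since $N^{23N^3}\le2^{N^4}\le\mu$, we have

$$q\ge N^{10N},\qquad\mu<(q+2)^{2.3N^2}\le q^{2.5N^2}. \tag{6.4}$$

We apply Section 3 with these $L$ and $q$.

*One equation.* Extend the column of each item of class $i$ by the $i$-th unit vector of $\mathbf N^r$, and extend the right-hand side of (3.5) by $r$ ones. The extended vectors have $m_0:=2N^2+r$ entries, each at most $LH+E\le2E$.

Put $B:=2rE+1$ and $M:=rB^{m_0}$. Let $\tilde a_o$ and $\tilde b$ be the integers whose digits in base $B$ are the extended vectors. They lie in $[0,B^{m_0})$. Define the knapsack by

$$a_o:=M+\tilde a_o,\qquad b:=rM+\tilde b .$$

Count items with multiplicity. More than $r$ items weigh at least $(r+1)M>b$. Fewer than $r$ items weigh at most $(r-1)(M+B^{m_0})<b$. So a solution has exactly $r$ items. Adding $r$ of the numbers $\tilde a_o$ causes no carry, because $2rE<B$. The solutions of $a'x=b$ in $\mathbf N^n$ are therefore exactly the feasible selections. This proves (i).

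*Size.* By (3.4), we have $|S^i|\le N$ and $|T^i|\le N^2$. Also $|G^i|=2N^2/r\le N^2/4$. An item is thus described by at most $N^2/2+N^2+N^2/4$ integers in $[0,B)$, and so $n\le rB^{2N^2}$. Moreover, $b+1\le(r^2+1)B^{m_0}$.

From (6.4) we get $B\le qN^N\le q^{1.1}$. Since $m_0+2\le2.01N^2$,

$$\max(n,b+1)\le B^{m_0+2}\le q^{2.3N^2}\le\mu .$$

*Pieces.* By Proposition 2, the knapsack has a unique optimum $x(w)$ at $t(w)$. This solution stays optimal in a neighborhood of $t(w)$. The solutions $x(w)$ are distinct, and by uniqueness their objective values are distinct affine functions of $t$. By (6.4), the number of pieces on $[-1,1]$ is at least

$$|\mathcal W|^{LN}=q^{LN^2/2}\ge\mu^{L/5}.$$

*Length of the costs.* We have $\theta^{LN}\le q^{LN^2}\le\mu^L$, while $\theta$, $E$, $|G|$, $J$ and all the $|\lambda_v|$ are at most $\mu$. Hence the $\Phi_j$, and the coefficients inside the parentheses of (3.7), are bounded by $\mu^{O(L)}$. So (6.3) allows $\Gamma=\mu^{O(L)}$. The integers $c_o$ and $\bar c_o$ then have $O(L^2N\log\mu)$ bits, and $L^2N\le N^4\le\log\mu$. This completes (ii).

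The upper bound in (2.1) is Proposition 1. $\square$

### 6.5 Proof of Corollary 2

Since the costs are positive, (2.3) has a finite nonempty set of optimal solutions. Let $x$ be a vertex of its convex hull. If $x$ had more than $\log\mu$ nonzero entries, two subsets of its support would have the same sum in the group. As in Section 6.1, $x$ would be the midpoint of two other feasible points. Both would be optimal, which is impossible.

Now use (6.1) with minima, with $y$ and $z$ ranging over the group. In $\varphi_0(y)$, only the least $k$ with $kg_j=y$ matters for each $j$. The count in Section 6.1 then gives the upper bound.

For the lower bound, take the knapsack used in Corollary 1, for which $b<\mu$. Replace its equation by the congruence $a'x\equiv b\pmod\mu$, and minimize $(K_1a-c-t\bar c)'x$ for $t\in[-1,1]$. Let $K_0$ bound all the $|c_j+t\bar c_j|$ on this interval, and take $K_1>K_0$. All costs are then positive.

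A solution with $a'x=b$ costs at most $(K_1+K_0)b$. Any other solution has $a'x\ge b+\mu$ and costs at least $(K_1-K_0)(b+\mu)$. For large $K_1$, the optimal value is therefore $K_1b-\varphi(t)$. $\square$

### 6.6 Proof of Theorem 2

(a) By adding factors equal to $1$, we may assume that $r$ is a power of two. Halve $\{1,\dots,r\}$ repeatedly, and call the resulting sets *blocks*.

For a block $I$ and a tuple $e=(e_i)_{i\in I}\in\prod_{i\in I}\mathcal E_i$, define $V(e)\in\mathbf K^\mu$ as follows. Its $k$-th entry is the product, over $i\in I$, of the coefficient of the exponent $e_i$ in $f_{ik}$. The *weight* of $e$ at $t$ is $\langle(t,1),\sum_{i\in I}e_i\rangle$.

By directness, different tuples of a block have different weight functions. Call $t$ *regular* if no two tuples of any one block have equal weights at $t$. All but finitely many $t$ are regular.

For regular $t$, scan the tuples of $I$ by decreasing weight. Keep a tuple if its vector is not in the span of the vectors of the earlier tuples. This gives an ordered list $\mathcal G_I(t)$ of length at most $\mu$.

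We claim that, for $|I|=2^h$, the real line can be cut into at most $\mu^{4h+2}$ intervals such that $\mathcal G_I(t)$ is constant on the regular points of each. For $h=0$, it suffices to cut at the crossings of at most $\mu$ affine functions.

For the induction step, let $I$ have halves $I_1$ and $I_2$ of cardinality $2^h$. The vector $V(e^1,e^2)$ is the entrywise product of $V(e^1)$ and $V(e^2)$. If $V(e^1)$ is a combination of vectors of heavier tuples, then so is $V(e^1,e^2)$, and likewise for $e^2$. Hence

$$\mathcal G_I(t)\subseteq\mathcal G_{I_1}(t)\times\mathcal G_{I_2}(t).$$

Omitting tuples that the scan rejects does not change its result. So on an interval where both smaller lists are constant, $\mathcal G_I(t)$ depends only on the order of at most $\mu^2$ affine functions. The number of intervals needed is at most

$$2\mu^{4h+2}\left(1+\binom{\mu^2}{2}\right)\le\mu^{4h+6},$$

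which proves the claim.

Now take $I=\{1,\dots,r\}$. By directness, the coefficient of the exponent $\sum_ie_i$ in $F$ is the sum of the entries of $V(e)$. The heaviest tuple for which this linear form is nonzero is kept by the scan, since the form vanishes on all earlier vectors. That tuple is therefore determined by $\mathcal G_I(t)$.

It follows that at most $\mu^{4\log r+2}$ vertices maximize $\langle(t,1),\cdot\rangle$ on a nonempty open set of $t$. The same argument applies to $(t,-1)$, and every vertex is of one of these two kinds.

(b) Use the knapsack of Section 6.4. We may assume that $r=2^L$, since factors equal to $1$ can be added. Number the items of each class by distinct integers $\nu(o)\in[0,\mu)$. For an item $o$ of class $i$, put

$$c^*_o:=K_1(c_o+K_0)+\mu^{i-1}\nu(o),\qquad\bar c^*_o:=K_1(\bar c_o+K_0).$$

Here the integer $K_0$ makes both parentheses nonnegative for all items, and $K_1\ge\mu^r$ is an integer.

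The residue of $\sum_ic^*_{o^i}$ modulo $K_1$ determines the selection. So the sets $\mathcal E_i:=\{(\bar c^*_o,c^*_o)\mid o\text{ in class }i\}$ satisfy the directness condition.

The new value of a selection is $K_1$ times its old value, plus a term common to all selections, plus a number in $[0,\mu^r)$. For large $K_1$, each $x(w)$ is therefore still the unique optimum at $t(w)$. Consequently, the Newton polygon of

$$F(X,Y):=\sum_{x\in\Omega_d}X^{\langle\bar c^*,x\rangle}Y^{\langle c^*,x\rangle}$$

has at least $\mu^{L/5}$ vertices.

The polynomial $F$ is the coefficient of $Z^{\tilde b}$ in

$$\prod_{i=1}^r\ \sum_{o\text{ in class }i}Z^{\tilde a_o}X^{\bar c^*_o}Y^{c^*_o}. \tag{6.5}$$

The degree of (6.5) in $Z$ is less than $rB^{m_0}\le\mu$. By interpolation, $F$ is a linear combination of the values of (6.5) at $\mu$ distinct points $Z\in\mathbf K$. This is a representation of the form (4.1).

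(c) Choose a class $i$ with $LN\in S^i$. In (6.5), multiply the term of each item of this class by $(-1)^{y_{LN}(q)}$. Let $F$ be the resulting direct sum over $\mathbf Q$.

Since $x(w)$ is the unique optimum at $t(w)$, its term dominates $F(Y_0^{t(w)},Y_0)$ as $Y_0\to\infty$. For a large integer $Y_0$, this value therefore has the sign $(-1)^{w_{LN}(q)}$ for every message $w$.

By (3.2), the numbers $t(w)$ are ordered lexicographically according to $(w_1(q),\dots,w_{LN}(q))$. In this order, the last entry runs cyclically through $0,\dots,Q-1$. As $Q$ is even, the signs alternate. Hence $F(X,Y_0)$ has a root between any two consecutive points $Y_0^{t(w)}$. $\square$

### 6.7 Proof of Theorem 3

(a) Read (6.1) with $t=0$ as a computation on the input $c$, and omit the quantities that equal $-\infty$. This is a network with $1+\lceil\log r\rceil$ layers. Each layer has at most $\mu$ gates, and each gate has at most $\mu$ arguments.

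(b) Replace $X^{\bar c^*_o}Y^{c^*_o}$ by $e^{c_o}$ in (6.5), where $c$ is now an arbitrary cost vector. Interpolation in $Z$ gives the stated expression for $\widehat f_d(b,c)$.

For the lower bound we count pieces, as in Telgarsky [17]. Restrict a network of size $S$ and depth $D$ to the line $c+t\bar c$ of Theorem 1. Consider an interval on which all gates of the earlier layers are affine. On it, a gate of the next layer with $k$ arguments has at most $k-1$ breakpoints. That layer therefore cuts the interval into at most $S$ parts.

The output thus has at most $S^D$ pieces. Theorem 1 gives $S^D\ge\mu^{\lfloor\log r\rfloor/5}$, and $S\le\mu^C$ yields the bound on $D$. $\square$
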